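# Why Half? Sequential Elimination with Short Phases under Constrained Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Halving suits a regret budget because its surviving arms improve, which makes later phases cheaper. Existing proofs of this improvement need phases long enough to tell the arms apart. We ask what happens when they are shorter, and whether the fraction one half matters. For arbitrary rewards in $[0,1]$, we show that one half is a critical value. Keeping half of the arms after $t$ pulls each lowers their expected average mean by at most $1/t$, whereas any other fraction can lower it by order $1/\sqrt t$. We then determine the worst-case shortfall of the recommendation against the $m$-th best of $K$ arms. Under a front-loaded regret budget $B$, it is $\Theta(\sqrt{K/B})$ if fewer than half of the arms are kept, even for $m$ proportional to $K$. It is $\Theta(K/B)$ from $m\approx\sqrt K$ on if exactly half are kept, and from polylogarithmic $m$ on if more than half are kept. Under a pull budget, we find the exact order for every fraction. Halving is then the unique best choice, and its advantage disappears if samples are reused across phases.

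## 1 Introduction

An experiment run against a deployed baseline loses reward whenever it samples an inferior arm. Nouli, Sentenac and Schiffer (2026) model this by a hard budget on the realized regret. Their algorithm, Sequential Halving with Proportional Regret Rationing (SHPRR), spends most of the budget early, because the arms that survive Sequential Halving (SH) become better and hence cheaper to sample.

Their proof of this improvement assumes that every phase resolves the relevant gaps. For gaps of order $\epsilon$, it needs more than $\epsilon^{-2}$ pulls per arm from the first phase on. A tight regret budget creates the opposite situation: in their experiments, the whole budget is a small multiple of the number of arms.

An unresolved phase ranks the arms mostly by noise. This need not amount to a random selection, since arms differ in variance and skewness. We therefore ask: *can short phases make the surviving set worse, and does the answer depend on keeping exactly half of the arms?*

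Our contributions are as follows. We let each phase keep a fraction $\rho$ of the arms, and show that $\rho=1/2$ is the only value for which the harm of a phase is of smaller order than its noise. We then prove that, for $\rho\ge1/2$, the survivors of a regret-rationed run catch up with a quantile baseline, with no condition on the gaps. This covers the cumulative-mean version of SHPRR, which is the one used in practice and which the original analysis leaves out.

Finally, we give matching upper and lower bounds on the expected shortfall against the $m$-th best arm. The table summarizes them for phase-wise estimates and $m\le cK$. Here $b$ and $\bar t$ are the first-phase regret and pull rations per arm.

| Fraction kept | Regret budget | Pull budget |
|---|---|---|
| $\rho<1/2$ | $1/\sqrt b$ | $1/\sqrt{\bar t}$ |
| $\rho=1/2$ | $1/b$ for $m\ge\sqrt K\,\mathrm{polylog}$ | $1/\bar t+1/\sqrt{m\bar t}$ |
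| $\rho>1/2$ | $1/b$ for $m\ge\mathrm{polylog}$ | $1/\bar t+1/\sqrt{m^{\log_2(1/\rho)}\bar t}$ |

## 2 Related Work

*Elimination Methods:* SH is due to Karnin, Koren and Somekh (2013) and descends from Median Elimination (Even-Dar, Mannor and Mansour 2006). Hyperband keeps one third of the arms by default (Li et al. 2018).

The closest analysis is that of Zhao et al. (2023), who bound the probability that SH falls $\epsilon$ short of the $m$-th best arm. Their bound is vacuous unless $T\gtrsim K\epsilon^{-2}\log^2(2m)\log K$. We show that a budget of order $K\log K\,(\epsilon^{-1}+m^{-1}\epsilon^{-2})$ is necessary and sufficient for SH to have expected shortfall $\epsilon$.

Earlier work handles short phases by changing the algorithm. Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) subsample the arms, and reach $K/(m\epsilon^2)$ up to logarithms on equal-gap instances. De Heide et al. (2021) inject fresh arms, noting the lack of any guarantee for an unresolved halving step. We study that step itself.

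*Selection with Unequal Variances:* It is known in contest theory that variance helps a contestant when fewer than half win, and hurts when more than half win (Gaba, Tsetlin and Winkler 2004). The same threshold appears in fair selection (Emelianov et al. 2022). Denrell, Liu and Le Mens (2017) show that more selection can give worse survivors. Our counterexamples use this mechanism. What we add is its finite-sample analysis for arbitrary bounded rewards, and the resulting rates.

Lalitha et al. (2023) adapt the allocation of SH to the variances. The preprint *Sequential-Halving Switchback* (2026) shows that pooling samples can hurt under transient shocks. Our separation holds for i.i.d. rewards.

*Exploration with Costs and Regret:* Li and Cheung (2024) ration nonnegative resources across the phases of SH. Yang, Tan and Jin (2026) minimize expected regret at fixed confidence, and Riou, Honda and Sugiyama (2022) study ruin under a signed budget. We use the model and the rationing rule of Nouli, Sentenac and Schiffer (2026).

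## 3 Problem Setting

### 3.1 Bandit Model

There are $K$ arms with independent rewards in $[0,1]$ and unknown means $\mu_1\ge\dots\ge\mu_K$. Ties are allowed. A pull with reward $r$ incurs the signed regret $\mu_0-r$, where the baseline mean $\mu_0\in[0,1]$ is known.

**Constraints.** The cumulative regret may never exceed $B$, and at most $T$ pulls are allowed.

**Algorithms.** Fix $\rho\in(0,1)$ and $\alpha\in[0,1]$, and set
$$
\ell=\lceil\log_{1/\rho}K\rceil,\qquad n_q=\lceil K\rho^{q-1}\rceil,\qquad B_q=B\,\frac{n_q^\alpha}{\sum_{j=1}^{\ell}n_j^\alpha}.
$$
Phase $q\le\ell$ has a set $S_q$ of $n_q$ active arms. It receives $B_q$ units of regret and $T/\ell$ pulls, plus whatever earlier phases left over. It runs complete round-robin cycles while at least $n_q$ units of each resource remain, so both constraints hold at every pull. Let $t_q$ be its number of cycles, and $s_q=t_1+\dots+t_q$.

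The $n_{q+1}$ arms with the largest estimates form $S_{q+1}$, with ties broken arbitrarily. *Phase-wise* estimates average the $t_q$ new rewards of an arm, and *cumulative* estimates average all $s_q$ of them. The arm in $S_{\ell+1}$ is the recommendation $\phi$. For $\rho=1/2$, this is SHPRR with complete cycles.

We assume $B,T\ge2K\ell$, which gives $B_q\ge 2n_q$, and we write
$$
b=B_1/K,\qquad \bar t=T/(K\ell).
$$

**Objective.** Baselines are often set at a quantile of the arms. We therefore measure the worst-case *shortfall*
$$
\mathcal E_m=\sup\ \mathbb E\,(\mu_m-\mu_\phi)_+ ,
$$
where the supremum is over all instances with $\mu_0\le\mu_m$. The positive constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\rho$ and $\alpha$.

## 4 Structural Properties of Short Phases

The expected regret per pull in a cycle is $\mu_0$ minus the average mean of the active arms. Our first result bounds how much one phase can raise it.

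**Proposition 4.1 (Harm of One Phase).** *Pull each of $n$ arms $t$ times, with $t$ deterministic, and keep the $\lceil\rho n\rceil$ arms with the largest empirical means.*

1. *If $\rho=1/2$ and $n$ is even, the expected average mean falls by at most $1/t$. It does not fall if every reward distribution is symmetric about its mean.*
2. *If $\rho\ne1/2$ and $n,t\ge C$, it falls by at least $c/\sqrt t$ on some instance with symmetric rewards.*

**Why one half is critical.** Among nearly tied arms, about half of the noisy ones score above the quiet ones. If $\rho<1/2$, they can fill every place and eliminate all quiet arms, even if those are better. If $\rho>1/2$, the quiet arms can all survive and gain share, even if they are worse. At $\rho=1/2$, the only bias comes from the distance between the mean and the median of a sample average, which is $O(1/t)$.

**A regret-specific bound with no gap condition.** Under a regret budget, a phase that eliminates a good arm also removes every arm that is clearly worse. Later phases are then cheaper, so they last longer and are more accurate. This feedback converges doubly exponentially, so the good arms need to get through only a few unresolved phases.

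**Proposition 4.2 (Arm Improvement with Short Phases).** *Let $\rho\ge1/2$, $T\ge\ell B^2$, $\mu_0\le\mu_m$, $\delta\in(0,1)$ and $L=\log(T^2/\delta)$. Put*
$$
k_0=4\sqrt{KL}\ \text{ if }\rho=\tfrac12,\qquad k_0=\frac{16L}{(2\rho-1)^2}\ \text{ if }\rho>\tfrac12 .
$$
*Let $N$ be an integer with $2^N\ge L$ and $k:=m4^{-N}\ge k_0$. Let $\chi=1$ for phase-wise estimates and $\chi=8L$ for cumulative ones. With probability at least $1-\delta$, once at most $k$ arms remain, every remaining arm $i$ satisfies*
$$
\mu_m-\mu_i\le\max\Big\{40\chi\sum_{q=1}^{\ell}\frac{n_q}{B_q},\ \ 800L\,\frac{n_N}{B_N}\Big\}.
$$

The same quantity therefore bounds the expected regret per pull in all later cycles.

## 5 Rates for the Elimination Algorithms

We first take the horizon long enough that regret is the scarce resource.

**Theorem 5.1 (Regret Budget).** *Let $\alpha\in[0,1)$, $T\ge\ell B^2$ and $1\le m\le cK$. With phase-wise estimates:*

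1. *If $\rho<1/2$, then $\mathcal E_m\asymp1/\sqrt b$.*
2. *If $\rho=1/2$, then $\mathcal E_m\asymp1/b$ for $m\ge\sqrt K(\log T)^C$, whereas $\mathcal E_m\gtrsim K^{-3/4}/\sqrt b$ for $m\le\sqrt K$.*
3. *If $\rho>1/2$, then $\mathcal E_m\asymp1/b$ for $m\ge(\log T)^C$.*

*The same holds with cumulative estimates, except that the upper bounds $1/b$ become $(\log T)/b$.*

SHPRR thus comes within $\epsilon$ of a quantile baseline with $b\asymp1/\epsilon$. On instances with gaps of order $\epsilon$, the analysis of Nouli, Sentenac and Schiffer, which aims at exact identification, applies only from $b\gtrsim\epsilon^{-2}\log^2K$. By part 2, the threshold $\sqrt K$ is sharp up to logarithms: below it, the rate $1/b$ fails once $b\gg K^{3/2}$.

**Remark 5.1.** We have $b\asymp B/K$ for $\alpha>0$ and $b=B/(K\ell)$ for $\alpha=0$. Front-loading therefore improves the fast rate by a factor $\log K$. The lower bound $1/b$ uses only the first phase, so no rationing beats $K/B$. By Cauchy–Schwarz, the sum $\sum_qn_q/B_q$ in Proposition 4.2 is smallest when $B_q\propto\sqrt{n_q}$. This is the choice $\alpha=1/2$ that Nouli, Sentenac and Schiffer recommend on empirical grounds.

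Under a pull budget there is no such feedback, and every unresolved phase can cost half of the good arms.

**Theorem 5.2 (Pull Budget).** *Let $B=\infty$ and $1\le m\le cK$. Then*
$$
\mathcal E_m\asymp\frac1{\bar t}+\frac1{\sqrt{m^{\kappa}\,\bar t}},\qquad
\kappa=\begin{cases}\log_2(1/\rho)&\text{for phase-wise estimates and }\rho\ge1/2,\\0&\text{otherwise.}\end{cases}
$$

The exponent $\kappa$ increases to $1$ as $\rho$ decreases to $1/2$, and then jumps to $0$. For $m\ge\bar t$, halving with phase-wise estimates has shortfall of order $1/\bar t$. Keeping one third of the arms, or reusing samples, raises it to $1/\sqrt{\bar t}$.

## 6 Conclusion

We showed that one half is the critical fraction for elimination with short phases, and determined the resulting rates under each budget. Reusing samples can cost a square root in the rate under a pull budget. In the regimes where we determine the rate under a regret budget, it costs at most a logarithm.

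Our lower bounds are worst-case statements about this family of algorithms, and they use arms with unequal variances. The constants and logarithmic thresholds are not optimized. We have not determined the exact rate of regret-rationed halving for $m\le\sqrt K$, or the rate when both budgets bind.

---

# Supplementary Material

## A Proof of the Main Theorems

**Notations.** A *constant arm* has a deterministic reward, and a *coin* is a Bernoulli$(1/2)$ arm. Rewards are generated in advance, so averages are defined for eliminated arms too. Since $1\le m\le cK$, we may take $K$ as large as needed in the lower bounds.

For $q\le\ell$ we have $K\rho^{q-1}\le n_q\le2K\rho^{q-1}$. If $\rho\ge1/2$, then $n_{q+1}\ge n_q/2$ and $\ell\ge\log_2K$.

A phase ends only after it has made more than $T/(2\ell)$ pulls or incurred regret more than $B_q/2$. Each pull costs at most $1$, and fewer than $K$ pulls are carried over when $B=\infty$. Hence
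$$
T\ge\ell B^2\ \Longrightarrow\ t_q\ge\frac{B_q}{2n_q}=\frac b2\Big(\frac K{n_q}\Big)^{1-\alpha}\ge\frac b4\,\rho^{-(1-\alpha)(q-1)},\tag{1}
$$
$$
B=\infty\ \Longrightarrow\ t_q\text{ is deterministic and }\ \tfrac14\bar t\rho^{1-q}\le t_q\le2\bar t\rho^{1-q}.\tag{2}
$$

We use four helper lemmas, proved in Section C.

**Lemma A.1.** *Let $\bar X$ be the average of $t$ i.i.d. variables in $[0,1]$ with mean $\mu$, and let $u\ge5/t$. Then $\mathbb P(\bar X\ge\mu+u)$ and $\mathbb P(\bar X\le\mu-u)$ are both at most $\frac12-\frac14\min\{1,u\sqrt t\}$.*

**Lemma A.2.** *Pull each of $n$ arms $t$ times and keep at least the top half by empirical mean. Suppose that at least $M\ge1$ arms have mean at least $a$. Let $\gamma\in(0,1]$, $\Lambda>0$ and $u=5/t+\gamma/\sqrt t$. With probability at least $1-2e^{-\Lambda}$, at least $M/2-\max\{\sqrt{M\Lambda},\Lambda/\gamma\}$ survivors have mean at least $a-2u$.*

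**Lemma A.3.** *Let $p\le\ell$, with $p=1$ if the estimates are cumulative. Suppose that $t_{p+j}\ge t^\circ\beta^j$ surely for all $j\ge0$, where $\beta>1$. For $\Lambda\ge1$, given the history before phase $p$, with probability at least $1-C'e^{-\Lambda}$,*
$$
\mu_\phi\ge\max_{i\in S_p}\mu_i-C'\sqrt{\Lambda/t^\circ},
$$
*where $C'$ depends only on $\rho$ and $\beta$.*

**Lemma A.4.** *Let $W$ be a simple symmetric random walk, let $1\le t\le t'$ be integers, and let $y\ge0$.*

1. $\mathbb P(W_s>y\text{ for all }s\in[t,t'])\ge\frac12-(1+y+2\sqrt{t'-t})/\sqrt t$.
2. $\mathbb P(W_s\ge\sqrt t/4\text{ for all }s\in[t,t'])\ge c_0\sqrt{t/t'}$ *for an absolute constant $c_0>0$.*

The average of a coin after $s$ pulls is $\frac12+W_s/(2s)$. We also use the following consequence of Hoeffding's inequality, for $g\in(0,\frac12)$.

$(\star)$ Suppose that between $(1-g/2)K$ and $K$ independent events each have probability at least $\frac12-\frac g4$. Then at least $(\frac12-g)K$ of them occur, except with probability at most $e^{-g^2K/2}$.

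### A.1 A lower bound common to both theorems

We show that, for every $\rho$ and both estimators,
$$
\mathcal E_m\gtrsim1/\min\{b,\bar t\}.\tag{3}
$$

Let $t^+=\min\{\bar t,\,8b/(1-\rho)\}$ and $\epsilon=(1-\rho)/(16t^+)$. Take $m\le(1-\rho)K/4$ constant arms at $\mu_0=1-\epsilon$, and $z=\lceil(1-\rho)K/4\rceil$ constant arms at $0$. Let the other arms be Bernoulli$(1-2\epsilon)$.

Every cycle of phase 1 costs at least $z-K\epsilon\ge(1-\rho)K/8$, so $t_1\le t^+$. The expected number of Bernoulli arms with a zero among their first $\lfloor t^+\rfloor$ rewards is at most $(1-\rho)K/8$. By Markov's inequality, this number is at most $(1-\rho)K/4$ with probability at least $1/2$.

On that event, at least $\rho K$ arms have estimate $1$. Phase 1 then eliminates the top $m$ arms, and the shortfall is at least $\epsilon$. This proves (3).

### A.2 Proof of Theorem 5.1

**Upper bounds.** Part 1 follows from (1) and Lemma A.3 with $p=1$, by integrating over $\Lambda$.

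For parts 2 and 3, apply Proposition 4.2 with $\delta=1/T$. Let $N$ be the least integer with $\rho^{(1-\alpha)(N-1)}\le1/L$. Then $2^N\ge L$ and $4^N\le L^{C}$, so the assumption on $m$ gives $k\ge k_0$. By (1), $\sum_qn_q/B_q\lesssim1/b$ and $Ln_N/B_N\le2/b$. Hence $\mathcal E_m\lesssim\chi/b+1/T\lesssim\chi/b$.

**Lower bounds.** The bound $1/b$ is (3). The other two bounds use only phase 1, where the two estimators coincide.

Let $\max\{m,\sqrt K\}\le z\le K/4$, $\epsilon\le1/4$ and $\mu_0=1/2$. Take $m$ constant arms at $\frac12+\epsilon$ and $z$ constant arms at $0$, and let the rest be coins. The regret after $t$ cycles is
$$
dt-\tfrac12\sum_{i\text{ coin}}W^i_t,\qquad d=\frac z2-m\epsilon\in\Big[\frac z4,\frac z2\Big].
$$
The phase stops when this exceeds $B_1-K$. Put $t^*=(B_1-K)/d$, which lies in $[B_1/z,\,4B_1/z]$. The pull ration allows at least $B\ge2t^*$ cycles.

Let $A\ge1$, and suppose that $t^*\ge100A^2$. By Kolmogorov's inequality, with probability at least $1-A^{-2}$,
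$$
\Big|\tfrac12\sum_iW^i_t\Big|\le A\sqrt{Kt^*}\le4Ad\sqrt{t^*}\qquad\text{for all }t\le2t^* .
$$
In that case $t_1$ lies in the window $I=[t^*-5A\sqrt{t^*},\,t^*+5A\sqrt{t^*}]\subset[t^*/2,\,2t^*]$.

Call a coin *ahead* if its average exceeds $\frac12+\epsilon$ throughout $I$. By Lemma A.4(1) with $y=4\epsilon t^*$, the coins are independently ahead with probability
$$
\pi\ge\tfrac12-11\big(\epsilon\sqrt{t^*}+\sqrt A\,(t^*)^{-1/4}\big).
$$
If $t_1\in I$ and at least $\rho K$ coins are ahead, then the top $m$ arms are eliminated and the shortfall is at least $\epsilon$.

*Case $\rho<1/2$.* Let $g=\frac12-\rho$, $z=\lfloor gK/4\rfloor$, $A=2$ and $\epsilon=c/\sqrt b$. Then $t^*\asymp b$. For $c$ small and $b\ge C$, we get $\pi\ge\frac12-\frac g4$. By $(\star)$, the shortfall is at least $\epsilon$ with probability at least $1/2$. For $b<C$, use (3).

*Case $\rho=1/2$ and $m\le\sqrt K$.* Let $z=\lceil\sqrt K\rceil$ and $\epsilon=K^{-3/4}b^{-1/2}$, so that $\epsilon\sqrt{t^*}\le2/\sqrt K$. If $b\ge200A^2K^{3/2}$, then $t^*\ge100A^2K^2$ and $\pi\ge\frac12-33/\sqrt K$.

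There are at least $K-3\sqrt K$ coins. By the central limit theorem, at least $K/2$ of them are ahead with probability at least $c_1$, for an absolute constant $c_1>0$ that does not depend on $A$. Choosing $A^2=2/c_1$ gives $\mathcal E_m\ge c_1\epsilon/2$. If $b<200A^2K^{3/2}$, then $\epsilon\lesssim1/b$ and (3) applies. ∎

### A.3 Proof of Theorem 5.2

**Upper bounds.** When $\kappa=0$, use (2) and Lemma A.3 with $p=1$.

Now let $\rho\ge1/2$, with phase-wise estimates. Fix $\Lambda\ge1$ and a large absolute constant $A$, and put
$$
N=\max\{0,\lfloor\log_2(m/(A\Lambda))\rfloor\}<\ell .
$$
For $q\le N$, write $j=N+1-q$, and define
$$
M_1=m,\qquad M_{q+1}=\Big(\frac12-\frac1{8j^2}\Big)M_q .
$$
Since $\prod_{j\ge1}(1-\frac1{4j^2})>\frac12$, we have $M_q\ge m2^{-q}\ge A\Lambda2^{j-1}$ and $M_{N+1}\ge1$.

Apply Lemma A.2 to phase $q$, conditionally on the past, with $\gamma=2^{-3j/4}$ and with $\Lambda j$ in place of $\Lambda$. For $A$ large and every $j\ge1$,
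$$
\max\big\{\sqrt{M_q\Lambda j},\ \Lambda j\,2^{3j/4}\big\}\le\frac{M_q}{8j^2}.
$$
So if $M_q$ active arms have mean at least $a$, then $M_{q+1}$ survivors have mean at least $a-10/t_q-2\cdot 2^{-3j/4}/\sqrt{t_q}$. The failure probabilities sum to at most $\sum_j2e^{-\Lambda j}\le4e^{-\Lambda}$.

By (2) and $\rho\ge1/2$, we have $t_q\ge\frac14\bar t\rho^{-N}2^{-j}$. Hence $2^{-3j/4}/\sqrt{t_q}\le2\cdot2^{-j/4}\sqrt{\rho^N/\bar t}$. Summing over $q$, the set $S_{N+1}$ contains an arm with mean at least
$$
\mu_m-C\big(1/\bar t+\sqrt{\rho^N/\bar t}\big).
$$

Now apply Lemma A.3 with $p=N+1$ and $t^\circ=\bar t\rho^{-N}/4$, and note that $\rho^N=2^{-\kappa N}\le2A\Lambda m^{-\kappa}$. With probability at least $1-Ce^{-\Lambda}$,
$$
\mu_m-\mu_\phi\lesssim\frac1{\bar t}+\frac{\Lambda}{\sqrt{m^\kappa\bar t}} .
$$
Integrating over $\Lambda$ gives the upper bound.

**Lower bound when $\kappa=0$.** Take $m$ constant arms at $\frac12+\epsilon$ and $K-m$ coins. Suppose that at least $K\rho^Q$ coins have estimates above $\frac12+\epsilon$ in each of phases $1,\dots,Q$. If a constant arm reached $S_{Q+1}$, all these coins would too, which is more than $n_{Q+1}$ arms. So the shortfall is $\epsilon$ on this event. It remains to show that the event has probability at least $1/2$ for some $\epsilon\asymp1/\sqrt{\bar t}$.

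If $\rho<1/2$, take $Q=1$, $g=\frac12-\rho$ and $\epsilon=g/(16\sqrt{t_1})$. For $t_1\ge64/g^2$, Lemma A.4(1) and $(\star)$ give the claim. For smaller $t_1$, use (3).

If the estimates are cumulative, take $\epsilon=\sqrt{s_1}/(16s_Q)$. By Lemma A.4(2) and (2), a coin stays above $\frac12+\epsilon$ at all sample sizes in $[s_1,s_Q]$ with probability at least $c\rho^{Q/2}$. Fix $Q=Q(\rho)$ so that this is at least $8\rho^Q$. Then $\epsilon\asymp1/\sqrt{\bar t}$, and the expected number of such coins is at least $4K\rho^Q$. For large $K$, we have $Q\le\ell$, and Chebyshev's inequality gives the claim.

**Lower bound when $\kappa>0$.** The term $1/\bar t$ is (3). For the other term, take $m$ coins and $K-m$ constant arms at $\frac12-\epsilon$, where $\epsilon=\frac12\sqrt{\rho^N/\bar t}$ and $N$ is chosen below.

Let $V_q$ count the coins whose estimates are at least $\frac12-\epsilon$ in each of phases $1,\dots,q$. By Lemma A.4(1), symmetry and (2), for $q\le N$,
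$$
\mathbb EV_q\le m\prod_{j\le q}\Big(\frac12+\frac1{\sqrt{t_j}}+2\epsilon\sqrt{t_j}\Big)\le C_1m2^{-q},
$$
where $C_1\ge1$ depends on $\rho$ but not on $N$. Let $N$ be the least integer with $2^N>4C_1m$. For $m\le(1-\rho)K/(8C_1)$, we have $2^N\le8C_1m\le K$, so $N\le\ell$.

The ratio $V_q/\mathbb EV_q$ is a nonnegative martingale. With probability at least $3/4$, therefore, $V_q\le4C_1m2^{-q}$ for all $q\le N$. On this event $V_N=0$, and for every $q\le N$,
$$
n_q-n_{q+1}\ge(1-\rho)K2^{1-q}-1\ge8C_1m2^{-q}\ge V_{q-1}.
$$

By induction, the coins active in phase $q$ are among those counted by $V_{q-1}$. Indeed, at least $n_{q+1}$ constant arms are then active, so every coin with estimate below $\frac12-\epsilon$ is eliminated. No coin reaches $S_{N+1}$, and the shortfall is $\epsilon\gtrsim1/\sqrt{m^\kappa\bar t}$. ∎

## B Proof of the Propositions

### B.1 Proof of Proposition 4.1

*Part 1.* Let $f(x)=\max_\sigma\langle\sigma,x\rangle$, where $\sigma$ ranges over the vectors in $\{\pm1\}^n$ with sum zero. This function is convex, even, and 1-Lipschitz for the $\ell_1$ norm.

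Write the vector of empirical means as $\mu+Z$. Let $\hat\sigma$ be $+1$ on the survivors and $-1$ elsewhere. The average mean changes by $\langle\hat\sigma,\mu\rangle/n$, and
$$
\langle\hat\sigma,\mu\rangle=f(\mu+Z)-\langle\hat\sigma,Z\rangle\ge f(\mu+Z)-f(Z).
$$
Convexity and evenness give $2f(Z)\le f(\mu+Z)+f(\mu-Z)$. Therefore
$$
\mathbb E\langle\hat\sigma,\mu\rangle\ge\tfrac12\big(\mathbb Ef(\mu+Z)-\mathbb Ef(\mu-Z)\big).
$$
The right side is zero for symmetric rewards.

In general, we use the theorem of Goldstein (2010). It states that the standardized sum of $t$ i.i.d. copies of $X$ is within 1-Wasserstein distance $\mathbb E|X-\mathbb EX|^3/(\mathrm{Var}(X)^{3/2}\sqrt t)$ of a standard Gaussian. For $X\in[0,1]$, we have $\mathbb E|X-\mathbb EX|^3\le\mathrm{Var}(X)$. So $Z_i$ and $-Z_i$ are each within distance $1/t$ of the same centered Gaussian. Coupling the coordinates independently, the right side is at least $-n/t$.

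*Part 2.* Let $g=|\rho-\frac12|$, $t\ge64/g^2$ and $\epsilon=g/(16\sqrt t)$. Take $\lfloor gn/2\rfloor$ constant arms, and let the rest be coins. By Lemma A.4(1) and $(\star)$, at least $(\frac12-g)n$ coins score above $\frac12+\epsilon$, except with probability $e^{-g^2n/2}$. The same holds for scores below $\frac12-\epsilon$.

If $\rho<1/2$, place the constant arms at $\frac12+\epsilon$, so that they are all eliminated. If $\rho>1/2$, place them at $\frac12-\epsilon$, so that they all survive. In both cases the average mean falls by at least $c\epsilon$. On the exceptional event it rises by at most $\epsilon$. ∎

### B.2 Proof of Proposition 4.2

The phase lengths depend on the rewards. We therefore define one event that covers all lengths, and then argue deterministically on it.

**The good event.** For $i\in S_p$, let $Z_i^p(t)$ be the centered sum of the $t$ rewards of arm $i$ that follow its first $s_{p-1}$, with $s_0=0$. Given the history before phase $p$, these are sums of fresh independent rewards. Let $\mathcal G$ be the event that, for all $p\le\ell$ and $t\le T$:

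- **(G1)** $|Z^p_i(t)|\le\sqrt{Lt}$ for every $i\in S_p$.
- **(G2)** Every set $H=\{i\in S_p:\mu_i\in I\}$, with $I$ an interval, contains at most $|H|/2+\sqrt{L|H|}$ arms with $Z_i^p(t)\ge5$, and at most that many with $Z_i^p(t)\le-5$.

There are at most $K^2$ nonempty sets $H$ for each $p$. By Lemma A.1 and Hoeffding's inequality,
$$
\mathbb P(\mathcal G^c)\le\ell T(2K+2K^2)e^{-2L}\le\delta .
$$
From now on, assume $\mathcal G$.

**Accuracy of a phase.** Let $h_q$ be the number of rewards behind an estimate in phase $q$, namely $t_q$ or $s_q$. Define
$$
w_q=\sqrt{L/h_q},\qquad D_q=\max_{i\in S_q}(\mu_m-\mu_i)_+,\qquad\lambda_q=2Ln_q/B_q .
$$
By (G1), all estimates in phase $q$ are within $w_q$ of the means. Both $D_q$ and $\lambda_q$ are nonincreasing, and $\lambda_q\le2\lambda_{q+1}$. We claim that
$$
w_q\le\lambda_q+\sqrt{\lambda_qD_q}.\tag{4}
$$

Let $\omega=\sqrt{L/t_q}\ge w_q$. If the phase ends for lack of pulls, then $t_q\ge B^2/(2n_q)$, so $\omega\le\lambda_q$. Otherwise its regret exceeds $B_q/2$. By (G1) and $\mu_0\le\mu_m$, that regret is at most $n_qt_q(D_q+\omega)$. Hence $\omega^2\le\lambda_q(D_q+\omega)$, which gives (4).

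**Contested phases.** Let $U=20\chi\sum_qn_q/B_q$, and let $r$ be the first index with $n_r\le k$. Suppose, for a contradiction, that
$$
D_r>\max\{2U,\,400\lambda_N\}.
$$
Note that $N\le\ell$, because $4^N\le K$. We construct phases $0=q_0<q_1<\dots<q_N<r$ and levels $a_j$ such that, for each $j\le N$:

$(\mathrm I_j)$ We have $a_j\ge\mu_m-20\chi\sum_{i<j}n_i/B_i$, and at least $m4^{1-j}$ arms of $S_{q_{j-1}+1}$ have mean at least $a_j$.

This holds for $j=1$ with $a_1=\mu_m$. Given $(\mathrm I_j)$, let $q_j$ be the first phase $q>q_{j-1}$ that eliminates an arm with mean at least $a_j-2w_q$. Since $m4^{1-j}>k\ge n_r$, this phase exists and $q_j<r$.

Write $v_j=w_{q_j}$, $x_1=1$ and $x_{j+1}=D_{q_j+1}$. Every survivor of phase $q_j$ scored at least as well as that eliminated arm, so its mean is at least $a_j-4v_j$. Hence $x_{j+1}\le U+4v_j$. Since $x_{j+1}\ge D_r>2U$ and $q_j\ge j$, this and (4) give
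$$
x_{j+1}\le8v_j,\qquad v_j\le\lambda_j+\sqrt{\lambda_jx_j}.\tag{5}
$$

**The next level.** Write $q=q_j$. Put $p=q$ for phase-wise estimates and $p=q_{j-1}+1$ for cumulative ones. Let $Z_i=Z_i^p(s_q-s_{p-1})$. By (G1), the estimate $\hat\mu_i$ of each arm $i\in S_q$ satisfies
$$
|\hat\mu_i-\mu_i-Z_i/h_q|\le\eta_j .
$$
Here $\eta_j=0$ if the estimates are phase-wise or $j=1$. Otherwise $\eta_j=\sqrt{Ls_{p-1}}/s_q=v_j^2/v_{j-1}$.

In the latter case, $x_j>2U\ge\lambda_j$. Then (5) gives $v_j^2\le4\lambda_jx_j$ and $v_{j-1}\ge x_j/8$, so $\eta_j\le32\lambda_j$.

Set $u=5/h_q+\eta_j$ and $a_{j+1}=a_j-2u$. By (1), $2u\le20\chi\,n_j/B_j$ for both estimators. This is the first half of $(\mathrm I_{j+1})$.

**Counting the survivors.** Define the disjoint sets
$$
G=\{i\in S_p:\mu_i\ge a_j\},\qquad H=\{i\in S_p:a_j-2v_j\le\mu_i<a_{j+1}\}.
$$
Both lie in $S_q$. This is trivial if $p=q$. For cumulative estimates, it follows from the definition of $q_j$, because $w_{q'}\ge v_j$ for $q'<q$. Also $|G|\ge m4^{1-j}\ge k_0$.

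By (G2), at least $|G|/2-\sqrt{L|G|}$ arms of $G$ have $Z_i>-5$. Their estimates exceed $a_j-u$ and are at least $a_j-v_j$.

If one of these arms is eliminated, every survivor's estimate obeys the same two bounds. A survivor with mean below $a_{j+1}$ then belongs to $H$ and has $Z_i>5$. By (G2), there are at most $(n_q-|G|)/2+\sqrt{Ln_q}$ such arms.

Thus the number of survivors with mean at least $a_{j+1}$ is at least
$$
\min\Big\{\frac{|G|}2-\sqrt{L|G|},\ \ \frac{|G|}2+n_{q+1}-\frac{n_q}2-\sqrt{Ln_q}\Big\}.
$$
If $\rho=1/2$, both square roots are at most $\sqrt{LK}\le|G|/4$. If $\rho>1/2$, then $n_q\ge|G|\ge k_0$ gives $\sqrt{L|G|}\le|G|/4$ and
$$
n_{q+1}-n_q/2\ge(\rho-\tfrac12)n_q-1\ge\sqrt{Ln_q}.
$$
In both cases the minimum is at least $|G|/4$. This proves $(\mathrm I_{j+1})$.

**The contradiction.** Let $z_j=\max\{1,\,x_j/(1024\lambda_j)\}$. By (5), $x_{j+1}\le264\lambda_j\sqrt{z_j}$. Since $\lambda_j\le2\lambda_{j+1}$, we get $z_{j+1}\le\sqrt{z_j}$.

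As $z_1\le B\le\sqrt T$ and $2^N\ge L$, it follows that $z_N\le T^{2^{-N}}\le e^{1/2}$. Therefore
$$
D_r\le x_{N+1}\le264e^{1/4}\lambda_N<400\lambda_N,
$$
contrary to our assumption. ∎

## C Proof of the Helper Lemmas

**Proof of Lemma A.1.** It suffices to treat the upper tail. Let $y=tu\ge5$, and let $s\le\sqrt t/2$ be the standard deviation of the sum. If $y\ge2s$, Chebyshev's inequality bounds the probability by $1/4$.

Otherwise, we use the Berry–Esseen theorem for i.i.d. summands, whose constant is below $1/2$ (Shevtsova 2011). The third absolute central moment is at most the variance, so the error in the distribution function is at most $1/(2s)$. Since $\Phi(x)\ge\frac12+0.23x$ on $[0,2]$, the probability is at most
$$
\frac12-\frac{0.23y-0.5}{s}\le\frac12-\frac y{8s}\le\frac12-\frac{u\sqrt t}4 .\qquad∎
$$

**Proof of Lemma A.2.** Choose $\lceil M\rceil$ arms with mean at least $a$, and let $X$ count those that score above $a-u$. Let $h\le n-M$ be the number of arms with mean below $a-2u$, and let $Y$ count those among them that score above $a-u$.

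By Lemma A.1 and Hoeffding's inequality, with probability at least $1-2e^{-\Lambda}$,
$$
X\ge\frac M2-\sqrt{M\Lambda},\qquad Y\le\frac h2-\frac{\gamma h}4+\sqrt{\frac{h\Lambda}2}\le\frac h2+\frac{\Lambda}{2\gamma}.
$$
Either all arms that score above $a-u$ survive, or all survivors score above $a-u$. So at least $\min\{X,\,n/2-Y\}$ survivors have mean at least $a-2u$. ∎

**Proof of Lemma A.3.** We adapt the Median Elimination argument to random phase lengths and reused samples. Put
$$
e_j=\sqrt{\frac{\Lambda+2j\log(1/\rho)}{2t^\circ\beta^j}} .
$$
Give each arm of $S_p$ one reward stream per phase, or a single stream if the estimates are cumulative. Say that an arm *errs at $j$* if, on the stream used in phase $p+j$, its running average is more than $e_j$ from its mean at some sample size at least $t^\circ\beta^j$.

The time-uniform Hoeffding inequality (Howard et al. 2020) states that $\mathbb P(\exists t\ge t_0:|\bar X_t-\mu|\ge x)\le2e^{-2t_0x^2}$ for i.i.d. variables in $[0,1]$. So an arm errs at $j$ with probability at most $2e^{-\Lambda}\rho^{2j}$.

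Call an arm *$j$-reliable* if it errs at no index $j'\ge j$. The expected number of arms that are not $j$-reliable is at most $Cn_pe^{-\Lambda}\rho^{2j}$, while $n_{p+j+1}\ge\rho^{j+1}n_p/2$. By Markov's inequality and a union bound, the following hold with probability at least $1-Ce^{-\Lambda}$:

- a fixed best arm of $S_p$ is $0$-reliable;
- for every $j$, the set $S_{p+j+1}$ contains a $j$-reliable arm.

Follow that best arm through the phases. Whenever the followed arm is eliminated in phase $p+j$, replace it by a $j$-reliable survivor. Both arms are $j$-reliable, so the mean drops by at most $2e_j$. The last arm followed is $\phi$, and $2\sum_je_j\le C'\sqrt{\Lambda/t^\circ}$. ∎

**Proof of Lemma A.4.** Every value of $W_t$ has probability at most $1/\sqrt t$. Hence $\mathbb P(W_t>x)\ge\frac12-(1+x)/\sqrt t$ for $x\ge0$. The variable $V=\max_{t\le s\le t'}(W_t-W_s)$ is nonnegative and independent of $W_t$, and $\mathbb EV\le2\sqrt{t'-t}$ by Doob's inequality. Taking $x=y+V$ proves part 1.

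For part 2, let $y=\lceil\sqrt t/4\rceil$. The probability $\mathbb P(W_t\ge2y-1)$ is positive for every $t$ and has a positive limit, so it is bounded below by an absolute constant.

By the reflection principle, a fresh walk stays above $-y$ for $t'$ steps with probability $\mathbb P(-y\le W_{t'}<y)$. This interval contains $y$ attainable values. As $y\le\sqrt{t'}$, Stirling's formula shows that each has probability at least an absolute constant times $1/\sqrt{t'}$.

Apply this to the increments after time $t$. On the intersection of the two independent events, $W_s\ge y$ throughout $[t,t']$. ∎
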